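# A geometric-mean view on the standard imset polytope

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning Bayesian networks; Standard imset; Extreme point; Recursive factorization; Geometric mean

## Abstract

Studený, Vomlel and Hemmecke showed that the standard imsets of acyclic directed graphs over a non-empty finite set $N$ are the vertices of a rational polytope of dimension $2^{|N|}-|N|-1$. We give a short, self-contained proof of their theorem. A standard imset records the exponents in the factorization formula of a Bayesian network. A convex combination of standard imsets therefore corresponds to a geometric mean of probability distributions, and such a mean sums to one only if the distributions coincide. The argument needs neither the conditional independence theory of the original proof nor the zero-one coordinates (characteristic imsets) of the later one. In a separate induction we reprove, also without changing coordinates, the known fact that the polytope has no lattice points other than its vertices.

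## 1. Introduction

This note is motivated by the linear programming approach to learning a Bayesian network (BN) structure. In that approach, the structure given by an acyclic directed graph $G$ is encoded by an integer vector $u_G$, its *standard imset*, and the usual quality criteria (=scores) become affine functions of $u_G$ [7]. The geometric basis of the approach is Theorem 4 of Studený, Vomlel and Hemmecke [11]. It says that every standard imset is a vertex of the convex hull of all of them, and it gives the dimension of this hull.

The proof in [11] constructs a supporting hyperplane for each standard imset. It relies on the existence of perfectly Markovian distributions, on the theory of structural imsets and multiinformation, and on Chickering's characterization of inclusion between BN structures.

A much shorter proof came with the *characteristic imset* of Studený, Hemmecke and Lindner [9]; see Theorem 3.2, Corollary 3.3 and the subsequent remark in [3]. It is the simplest earlier proof we know of, and its vertex part has four steps:

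1. Introduce new coordinates $c_G(T)=1-\sum_{A\supseteq T}u_G(A)$ for $|T|\geqslant 2$.
2. Evaluate them by a counting argument, and deduce from acyclicity that they equal 0 or 1.
3. Check that the change of coordinates is invertible. This takes the $|N|+1$ linear equations valid for standard imsets and Möbius inversion, as written out in [8].
4. Use the fact that zero-one vectors are vertices of their convex hull.

The dimension needs a further argument, such as the triangular matrix in Proposition 3.5 of [1].

The proof given here replaces this construction with a fact already contained in the definition of a Bayesian network: *the product of the conditional probabilities sums to one*. If $u_G$ were an average of other standard imsets, the product for $G$ would be the geometric mean of the other products. By the inequality between the arithmetic and geometric means, its sum would then be less than one for a suitable choice of probabilities. No coordinates are introduced or inverted, and no component of any imset is evaluated. Besides that inequality, we use only the uniqueness of the factorization of a polynomial into linear factors.

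The ingredients are old. Reading an imset as the exponents in a product of marginals is Studený's *product formula* [6,7]. The bound on the sum of a geometric mean is the classic proof of Hölder's inequality [2]. Our computation of the dimension is a direct form of the known duality between imsets and modular functions; see [7] and Section 2 of [4]. What we have not found in the literature is the use of the first two ingredients to prove extremality.

## 2. Basic concepts

Throughout, $N$ is a non-empty finite set of variables and $\mathscr P(N)$ is its power set.

### 2.1. Bayesian networks

We write $\mathsf{DAGS}(N)$ for the set of acyclic directed graphs with node set $N$. The set of *parents* of a node $i$ in $G$ is $pa_G(i)=\{j\in N;\ j\to i\}$, and its *family* is $fa_G(i)=\{i\}\cup pa_G(i)$.

Binary variables are enough for our purpose, so put $\mathsf X=\{0,1\}^N$. Given a function $p:\mathsf X\to(0,\infty)$ and $A\subseteq N$, the *marginal* $p_A$ is defined by

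$$p_A(x)=\sum_{y\in\mathsf X,\ y_A=x_A}p(y)\qquad\text{for }x\in\mathsf X,$$

where $x_A$ is the restriction of $x$ to $A$. We do not require $p$ to be normalized, so $p_\emptyset$ is its total mass. The ratio $p_{fa_G(i)}/p_{pa_G(i)}$ is the conditional probability of the variable $i$ given its parents. The product of these ratios over $i\in N$ is the usual *recursive factorization* according to $G$ [5].

### 2.2. Standard imsets

Let $\delta_A$, $A\subseteq N$, be the unit vectors of $\mathbb R^{\mathscr P(N)}$, and let $\langle m,u\rangle=\sum_{A\subseteq N}m(A)\,u(A)$. The *standard imset* of $G\in\mathsf{DAGS}(N)$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\left\{\delta_{pa_G(i)}-\delta_{fa_G(i)}\right\}.\tag{1}$$

Different graphs may have the same standard imset. Nothing about imsets beyond the definition (1) will be used.

## 3. Some geometric concepts

A *rational polytope* is the convex hull $\mathsf P$ of a finite set $\mathsf V$ of rational vectors. Its *vertices* (=extreme points) are those elements of $\mathsf V$ that are not convex combinations of the other elements of $\mathsf V$. Its *dimension* is that of the linear space spanned by the differences of elements of $\mathsf V$. See [12] for these notions.

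We need the weighted *inequality of means* (Theorem 9 in [2]). If $a_1,\dots,a_r>0$ and $\lambda_1,\dots,\lambda_r>0$ with $\sum_k\lambda_k=1$, then

$$\prod_k a_k^{\lambda_k}\leqslant\sum_k\lambda_k a_k,\qquad\text{with equality only if }a_1=\dots=a_r.\tag{2}$$

## 4. Main result

Put $\mathsf S=\{u_G;\ G\in\mathsf{DAGS}(N)\}$ and $\mathsf P=\mathrm{conv}(\mathsf S)$. The following statement is Theorem 4 of [11].

**Theorem 1.** *For every non-empty finite set $N$, the set $\mathsf P\subseteq\mathbb R^{\mathscr P(N)}$ is a rational polytope, its set of vertices is $\mathsf S$, and $\dim(\mathsf P)=2^{|N|}-|N|-1$.*

The whole proof is in Appendix A. An example with three variables shows how it works.

**Example 1.** Let $N=\{a,b,c\}$ and let $p$ have total mass one. For the graph $G: a\to c\leftarrow b$ one has $u_G=\delta_\emptyset-\delta_a-\delta_b+\delta_{ab}$. Its recursive factorization is

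$$p(x_a)\,p(x_b)\,p(x_c\mid x_a,x_b)=p(x)\cdot\frac{p_a(x)\,p_b(x)}{p_\emptyset(x)\,p_{ab}(x)},$$

and the exponents in the fraction are the components of $-u_G$. The empty graph $H$ gives $p(x_a)\,p(x_b)\,p(x_c)$ in the same way. The midpoint of $u_G$ and $u_H$ therefore gives

$$p(x_a)\,p(x_b)\,\sqrt{p(x_c\mid x_a,x_b)\,p(x_c)}.$$

By (2), this function sums to less than one unless $c$ is independent of the pair $a,b$ under $p$. A standard imset gives the sum one for every $p$, so the midpoint is not a standard imset.

## 5. Lattice points

Characteristic imsets also yield a fact that is not part of Theorem 1. It was conjectured in [11] and proved in [10] and in Corollary 3.3 of [3].

**Theorem 2.** *Every point of $\mathsf P$ with integer components is a standard imset.*

Appendix B shows that this fact does not need the change of coordinates either. The proof is an induction based on deleting a node. It is independent of Appendix A and gives a second, purely combinatorial, proof of the vertex part of Theorem 1.

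Unlike the proof by geometric means, this induction is a close relative of the argument in [3]. The value at $T$ of the standard imset of the subgraph induced by $T$ is $1-c_G(T)$. The saving is that only the single component $u_G(N)$ has to be examined, and neither the linear equations nor the inversion formula is needed.

## 6. Conclusions

Standard imsets are extreme because Bayesian networks are normalized. In the proof of Theorem 1, acyclicity serves only to make the recursive factorization sum to one, and the inequality of means turns this into extremality.

The proof by characteristic imsets is short as well, so the gain over it lies mainly in what has to be constructed and verified. Characteristic imsets keep their other uses, in integer programming in particular. The arguments given here do not describe the edges or facets of $\mathsf P$.

## Appendix A. The proof of Theorem 1

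Since $\mathsf S$ is a finite set of integer vectors, $\mathsf P$ is a rational polytope and its vertices belong to $\mathsf S$.

**Vertices.** For $p:\mathsf X\to(0,\infty)$ and $G\in\mathsf{DAGS}(N)$, consider the positive function

$$q_G=\prod_{i\in N}\frac{p_{fa_G(i)}}{p_{pa_G(i)}}=\frac{p_N}{p_\emptyset}\cdot\prod_{A\subseteq N}p_A^{-u_G(A)}\tag{A.1}$$

on $\mathsf X$; the second equality is just (1). As for any Bayesian network, $\sum_{x}q_G(x)=1$. Indeed, sum out the variables one at a time, children before parents. When the turn of $x_i$ comes, it occurs only in the factor for $i$, which sums to one over $x_i$.

Suppose that $u_G=\sum_k\lambda_k u_{H_k}$, where $H_k\in\mathsf{DAGS}(N)$, $\lambda_k>0$ and $\sum_k\lambda_k=1$. We have to show that $u_{H_k}=u_G$ for every $k$. By (A.1) and (2),

$$q_G(x)=\prod_k q_{H_k}(x)^{\lambda_k}\leqslant\sum_k\lambda_k\,q_{H_k}(x)\qquad\text{for all }x\in\mathsf X.$$

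Both sides sum to one over $x$, so equality holds for every $x$. By the equality case of (2), $q_{H_k}=q_G$ for every $k$. Fix $k$ and $x$. Then (A.1) gives

$$\prod_{A\subseteq N}p_A(x)^{u_G(A)}=\prod_{A\subseteq N}p_A(x)^{u_{H_k}(A)}.\tag{A.2}$$

This holds for all positive $p$, so it is an identity of rational functions in the indeterminates $p(y)$, $y\in\mathsf X$. The factors $p_A(x)$ are linear polynomials in these indeterminates. No two of them are proportional: if $y$ differs from $x$ exactly at $i$, then $p(y)$ occurs in $p_A(x)$ if and only if $i\notin A$. By unique factorization of polynomials, the exponents on the two sides of (A.2) agree.¹ Thus $u_{H_k}=u_G$.

**Dimension.** Let $\mathsf M$ be the space of those $m\in\mathbb R^{\mathscr P(N)}$ for which

$$\langle m,u_G\rangle=m(N)-m(\emptyset)-\sum_{i\in N}\left[m(fa_G(i))-m(pa_G(i))\right]$$

does not depend on $G$. It is the orthogonal complement of the span of the differences $u_G-u_H$, so $\dim(\mathsf P)=2^{|N|}-\dim(\mathsf M)$. Compare the empty graph with the graph whose only arrows lead from the nodes of a set $B$ to a node $i\notin B$. This shows that every $m\in\mathsf M$ satisfies

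$$m(B\cup\{i\})-m(B)=m(\{i\})-m(\emptyset)\qquad\text{for all }i\in N,\ B\subseteq N\setminus\{i\}.\tag{A.3}$$

Conversely, (A.3) makes each bracket above independent of $G$. The solutions of (A.3) are exactly the functions $m(A)=\alpha+\sum_{i\in A}\beta_i$, where $\alpha=m(\emptyset)$ and $\beta_i=m(\{i\})-m(\emptyset)$ are arbitrary real numbers. Hence $\dim(\mathsf M)=|N|+1$. □

¹ One indeterminate is enough. Put $p(x)=t$ and give the other elements of $\mathsf X$ distinct powers of two as values. Then $p_A(x)=t+\gamma_A$ with pairwise distinct constants $\gamma_A$. On either side of (A.2), the exponent of $p_A(x)$ is the order of that side at $t=-\gamma_A$.

## Appendix B. The proof of Theorem 2

We show by induction on $|N|$ that if $\sum_k\lambda_k u_{H_k}$ is an integer vector, where $H_k\in\mathsf{DAGS}(N)$, $\lambda_k>0$ and $\sum_k\lambda_k=1$, then all the $u_{H_k}$ coincide. This gives Theorem 2, and also shows that every standard imset is a vertex. For $|N|=1$ there is only one graph, so let $|N|\geqslant2$.

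The set $N$ is never a parent set. It is the family of at most one node, since two such nodes would be parents of each other. Hence $u_{H_k}(N)\in\{0,1\}$ by (1). The weighted average of these numbers is an integer, so $u_{H_k}(N)$ does not depend on $k$.

For $i\in N$, the linear map $\delta_A\mapsto\delta_{A\setminus\{i\}}$ sends $u_H$ to the standard imset of the graph $H-i$ obtained by deleting $i$. Indeed, the summand for $i$ in (1) vanishes, and every other term becomes the corresponding term for $H-i$. The map sends integer vectors to integer vectors. By the induction hypothesis,

$$u_{H_k}(A)+u_{H_k}(A\cup\{i\})=u_{H_k-i}(A)$$

does not depend on $k$, for any $A\subseteq N\setminus\{i\}$. Thus, if the imsets $u_{H_k}$ agree at $A\cup\{i\}$, they agree at $A$. They agree at $N$, so they agree everywhere. □
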